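# A short proof that Wiener separation is a semi-graphoid

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Two sets of stochastic processes are Wiener-separated by a third when, given the third, the second does not change the non-causal least-squares estimates of the first. It is known that this relation is a semi-graphoid for jointly stationary processes with rational spectra. We prove this with one application of the orthogonality principle and one substitution. With estimates taken in closed linear spans, the proof covers every set of real discrete-time processes with finite second moments. These estimates coincide with the rational Wiener estimates whenever the latter exist.

## I. INTRODUCTION

Many methods for learning a network from data rely on a few formal properties of conditional independence, the semi-graphoid axioms (see e.g. [2], [3]). The main result of [1], its Theorem 20, states that a separation relation defined by Wiener filtering obeys these axioms. That paper uses the result to carry reconstruction methods from Bayesian networks over to acyclic networks of dynamical systems.

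The proof in [1] treats the four axioms one at a time. A second route goes through conditional orthogonality of subspaces of a Hilbert space, whose semi-graphoid properties are classical (see [4], [5], [6], [7, Prop. A.1], and the recent accounts [8, Lemma 2.2], [9]). On that route one identifies Wiener separation with conditional orthogonality and then verifies the axioms for the latter.

The goal of this paper is to show that almost nothing has to be verified once the identification is made. Two axioms keep the conditioning set fixed, and they are visible in the identification itself. The other two change the conditioning set. When written in terms of estimates, they are the two directions of a single substitution.

The ingredients are classical. The identification is a standard description of conditional orthogonality (see [10, Sec. 2.4]), and uncorrelated estimation errors also define the partial correlation graphs of [11]. The substitution is the linear analogue of the usual derivation of the chain rule for conditional independence from conditional probabilities (see [12, Ch. 6]). Our contribution is only the reduction of the whole proof to these two steps. The comparison in Section V is with the written proof of [1] and with the structure of the second route. We have not inspected the proofs in all the works cited, and cannot exclude that this arrangement is known to specialists.

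Section II fixes the class of processes and Section III defines their estimates. Section IV contains the proof. Section V discusses the steps that it avoids.

*Notation:*

- $E[\cdot]$: expectation;
- $L^2$: real random variables with finite second moment on a fixed probability space, identified when almost surely equal;
- $H_S$: closed linear span in $L^2$ of all samples $s(t)$ of the processes $s\in S$, with $H_\emptyset=\{0\}$;
- $u\perp v$, for processes $u$ and $v$: $E[u(t)v(\tau)]=0$ for all $t,\tau$.

## II. A CLASS OF PROCESSES

We work with the following class.

**Definition 1 (Second-order process):** A second-order process is a family $x=(x(t))_{t\in\mathbb Z}$ of elements of $L^2$.

The setting of [1] is a special case.

**Definition 2 (Rational setting [1]):** Let $\mathcal F$ be the set of real-rational functions without poles on the unit circle. Second-order processes are *rationally related* if they have zero mean, are jointly wide-sense stationary, and have all their spectral and cross-spectral densities in $\mathcal F$. For a finite set $S$ of such processes,
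$$\text{tf-span}(S):=\Big\{\sum_{s\in S}\alpha_s(z)\,s \;:\; \alpha_s\in\mathcal F\Big\}.$$

## III. WIENER ESTIMATES

The only outside result we use is the projection theorem [13, Thm. 2.3.1]. If $H$ is a closed subspace of $L^2$ and $\xi\in L^2$, there is exactly one $\eta\in H$ such that $\xi-\eta$ is orthogonal to $H$. This $\eta$ is the point of $H$ nearest to $\xi$.

**Definition 3 (Wiener estimate):** The estimate $\hat x_S$ of a process $x$ from a set of processes $S$ is obtained by projecting each sample $x(t)$ on $H_S$. The estimation error is $\tilde x_S:=x-\hat x_S$.

Orthogonality to a closed span can be tested on its generators. The definition therefore amounts to the *orthogonality principle*:

> **(OP)** $\hat x_S$ is the only process $q$ that has its samples in $H_S$ and satisfies $x-q\perp s$ for all $s\in S$.

In [1] the projection is taken on $\text{tf-span}(S)$, with inner product $\langle u,v\rangle=E[u(0)v(0)]$. The next proposition serves only to match the two conventions.

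**Proposition 4:** Let $S\cup\{x\}$ be a finite set of rationally related processes. If $x$ has an orthogonal projection $q$ on $\text{tf-span}(S)$, then $q=\hat x_S$.

*Proof:* Filters in $\mathcal F$ have absolutely summable impulse responses, so the samples of $q$ lie in $H_S$. For $s\in S$, every shift $z^ks$ belongs to $\text{tf-span}(S)$, so $\langle x-q,z^ks\rangle=0$ for all $k\in\mathbb Z$. By joint stationarity $x-q\perp s$, and (OP) applies. ∎

## IV. THE SEMI-GRAPHOID OF WIENER SEPARATION

We first recall the axioms and the relation.

**Definition 5 (Semi-graphoid [3]):** Let $I$ be a relation on triples of disjoint subsets of a set $\chi$. We call $(\chi,I)$ a semi-graphoid if all pairwise disjoint $X,Y,Z,W\subseteq\chi$ satisfy

- Symmetry: $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$;
- Decomposition: $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$;
- Weak union: $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$;
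- Contraction: $I(X,Z,Y)$ and $I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

**Definition 6 (Wiener separation [1]):** For sets of processes $X,Y,Z$, we write $I(X,Z,Y)$ when $\hat x_{Z\cup Y}=\hat x_Z$ for every $x\in X$.

**Theorem 7:** Let $\chi$ be any set of second-order processes and let $I$ be Wiener separation. Then $(\chi,I)$ is a semi-graphoid.

*Proof:* The samples of $\hat x_Z$ lie in $H_{Z\cup Y}$, and the error $\tilde x_Z$ is orthogonal to every process in $Z$. By (OP), $\hat x_Z=\hat x_{Z\cup Y}$ exactly when this error is also orthogonal to every $y\in Y$. Since $y=\hat y_Z+\tilde y_Z$ and $\tilde x_Z\perp\hat y_Z$, we obtain
$$
\begin{aligned}
I(X,Z,Y)&\iff \tilde x_Z\perp y &&\text{for all }x\in X,\ y\in Y\\
&\iff \tilde x_Z\perp \tilde y_Z &&\text{for all }x\in X,\ y\in Y.
\end{aligned}\tag{1}
$$
The first line gives Decomposition and the second gives Symmetry.

Now suppose $I(X,Z,Y)$, so that $\hat x_Z=\hat x_{Z\cup Y}$ for all $x\in X$. Then $\hat x_{Z\cup Y\cup W}=\hat x_Z$ and $\hat x_{Z\cup Y\cup W}=\hat x_{Z\cup Y}$ are the same equation. Hence
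$$
I(X,Z,Y\cup W)\iff I(X,Z\cup Y,W).\tag{2}
$$
From right to left this is Contraction. From left to right it is Weak union, with the names $Y$ and $W$ exchanged, because the left side already implies $I(X,Z,Y)$ by Decomposition. ∎

By Proposition 4, every separation statement whose projections exist in the sense of [1] has the same meaning here. Theorem 7 therefore contains [1, Thm. 20]. It needs no stationarity, rationality or positivity of spectra, and $\chi$ may be infinite.

## V. ILLUSTRATION: THE STEPS THAT ARE AVOIDED

A proof through conditional orthogonality has to establish (1), which is the identification of the two relations. It must then prove or cite Weak union and Contraction for errors taken with respect to two different subspaces. The substitution (2) replaces that entire stage. It uses no formula for updating a projection, no composition of projections and no matrix inverse.

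The proof in [1] relies on two further devices. Its argument for Weak union invokes Symmetry twice. Its argument for Contraction also reverses the separations, writes an estimate from $Z\cup Y$ as a part generated by $Z$ plus a part generated by $Y$, and then splits the second part again. The following examples show that each device can fail while Weak union and Contraction remain true. In both, $e$ and $f$ are mutually uncorrelated white noises of unit variance.

**Example 8 (An estimate that does not split):** Let $v(t):=e(t)+f(t)-f(t-1)$ and $S:=\{e,v\}$. The processes $e,v,f$ are rationally related. The space $H_S$ contains every difference $f(t)-f(t-k)$, so it contains
$$f(t)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\big(f(t)-f(t-k)\big).$$
Thus $\hat f_S=f$.

For a finitely supported sequence $b$, the variance of $\sum_k b_kv(k)$ lies between $\sum_k b_k^2$ and $5\sum_k b_k^2$. Hence $H_{\{v\}}$ consists of the sums $\sum_k b_kv(k)$ with $b\in\ell^2$. Suppose that $f(0)=a+\sum_k b_kv(k)$ with $a\in H_{\{e\}}$. Correlating with each $f(k)$ gives $b_0-b_1=1$ and $b_k=b_{k+1}$ for $k\ne0$, which no square-summable sequence satisfies. Therefore $\hat f_S(0)\notin H_{\{e\}}+H_{\{v\}}$.

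In particular $\hat f_S\notin\text{tf-span}(S)$, and by Proposition 4 the process $f$ has no projection on $\text{tf-span}(S)$. The existence result [1, Prop. 10] does not apply, since the spectral density of $S$ is singular at $z=1$. This is why Definition 3 uses closed spans: they make the theorem meaningful for every rationally related set.

**Example 9 (A separation that is not symmetric):** Define causal estimates by projecting $x(t)$ only on the closed span of the samples with time $\tau\le t$, and use them in Definition 6 (compare [14]). The first line of (1) holds for the same reason as before, with orthogonality required only for $\tau\le t$. The substitution (2) is unchanged. So Decomposition, Weak union and Contraction all hold.

Symmetry fails. For $y(t):=e(t-1)$, the causal estimate of $e$ from $y$ is $0$, while that of $y$ from $e$ is $y\neq0$.

## VI. CONCLUSIONS

Non-causal Wiener separation, defined through closed spans, is a semi-graphoid on any set of second-order processes. The orthogonality principle yields Symmetry and Decomposition, and one substitution yields Weak union and Contraction. The main theorem of [1] is the case of rationally related processes.
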